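# Nearly Tight Learning Guarantees for γ-Weakly Submodular Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The submodularity ratio $\gamma$ is a standard way to analyze non-submodular objectives in subset selection. Its effect on optimization has been studied at length, but its effect on learnability has remained unknown. We determine this effect for monotone functions and every fixed $\gamma\in(0,1)$, up to logarithmic factors in the exponents. Under the uniform distribution with $\ell_1$ error $\varepsilon$, the optimal junta size is $2^{\widetilde\Theta(\varepsilon^{-1/\gamma})}$ and the optimal polynomial degree is $\widetilde\Theta(\varepsilon^{-1/\gamma})$. Learning takes $2^{\widetilde\Theta(\varepsilon^{-1/\gamma})}$ examples or value queries, up to a factor $\log n$. Agnostic learning is possible in time $n^{\widetilde O(\varepsilon^{-1/\gamma})}$, with a matching statistical-query lower bound. With multiplicative error, every constant factor above one is attainable under the uniform distribution, whereas the best distribution-free factor is $\widetilde\Theta(n)$. The upper bounds come from a mixture inequality with $\gamma$-distorted weights. The lower bounds come from powers of soft minima.

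## 1 Introduction

Balcan and Harvey [1] initiated the study of learning submodular functions from examples. Bounded submodular functions are now known to have a simple structure under the uniform distribution. They are noise stable [6], close to low-degree polynomials [12], and close to functions of $\widetilde O(\varepsilon^{-2})$ variables [11].

Many objectives in machine learning are not submodular. Examples include explained variance in regression, the best likelihood attainable with a set of features, and Bayesian A-optimality [3, 8, 9]. They are analyzed through the *submodularity ratio* of Das and Kempe [8]. A function has ratio $\gamma$ if the individual gains of any group of elements add up to at least a $\gamma$ fraction of their joint gain. This condition is enough for greedy maximization. We ask whether it is enough for learning, and at what cost in $\gamma$.

The existing theory does not answer this question. It relies on decreasing marginals or on bounded total influence. For $\gamma<1$, marginals can increase, and a $[0,1]$-valued function of ratio $\gamma$ can have total influence of order $n^{(1-\gamma)/2}$ (Appendix B). To our knowledge, no dimension-free junta or degree bound was known for this class.

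We start from an idea of Jadav, Singh and Aggarwal [16], who study the maximization of weakly diminishing-returns (DR) submodular functions. Jensen's inequality fails along increasing directions for those functions. Their Lemmas 2.1 and E.1 restore it by replacing the mixing weight $p$ with
$$\beta_\gamma(p)=\frac{\gamma^2p}{1-p+\gamma^2p}.$$
For the submodularity ratio, the corresponding weight is $1-(1-p)^\gamma$. We show that the behavior of this weight near $p=1$ governs learnability. The gap $1-\beta_\gamma(p)$ vanishes linearly, while $(1-p)^\gamma$ has a cusp, and the cusp produces the exponent $1/\gamma$.

The proofs have two main new ingredients.

- **A pointwise smoothing.** Averaging the distorted inequality over a short interval of $p$ approximates $f$ everywhere, within a factor $1-\eta$, by a function of total influence $O(\eta^{1-1/\gamma})$.
- **A hard family that sits on the cusp.** Soft minima of linear functions can have ratio arbitrarily close to one. We tune one so that, with constant probability, it lies next to a fixed threshold while depending on exponentially many variables. A power map then amplifies its fluctuations.

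### 1.1 Our Contribution

Table 1 summarizes the results. The formal statements are Corollary 3.2 and Theorems 4.3 and 4.4.

| Quantity | Submodular (known upper bound) | Fixed ratio $\gamma<1$ (this paper) |
|---|---|---|
| Junta size | $\widetilde O(\varepsilon^{-2})$ [11] | $2^{\widetilde\Theta(\varepsilon^{-1/\gamma})}$ |
| Polynomial degree | $\widetilde O(\varepsilon^{-4/5})$ [12] | $\widetilde\Theta(\varepsilon^{-1/\gamma})$ |
| Examples or queries, up to $\log n$ | $2^{\widetilde O(\varepsilon^{-4/5})}$ [12] | $2^{\widetilde\Theta(\varepsilon^{-1/\gamma})}$ |
| Deviation from the mean $\mu$, with marginals at most 1 | $O(\sqrt\mu)$ [21] | $\Theta(\mu^{1/(1+\gamma)})$ |
| Distribution-free factor | $O(\sqrt n)$ [1] | $\widetilde\Theta(n)$ |

*Table 1. Worst-case bounds. The first three rows concern $\ell_1$ error $\varepsilon$ under the uniform distribution.*

- For fixed $\gamma$ and $\varepsilon$, the class is learnable in polynomial time from $O(\log n)$ uniform examples.
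- There is a jump at $\gamma=1$. For every fixed $\gamma<1$, juntas become exponentially large, and distribution-free learning beats the trivial factor by at most $O(\log n)$.
- The two common relaxations of submodularity differ exponentially in junta size, since weakly DR functions keep polynomial-size juntas (Proposition 3.4).

### 1.2 Related Work

Work on the submodularity ratio has centered on maximization [3, 5, 8, 9], including recent results for matroids [14, 22]. A fixed-cardinality form of Lemma 2.1 appears in the analysis of Chen, Feldman and Karbasi [5], and we do not claim that inequality as new. We take the distorted-weight viewpoint from [16], but use none of its theorems.

Feldman, Kothari and Vondrák [10] proved nearly tight junta and degree bounds for self-bounding functions. Our smoothing theorem connects weak submodularity to that setting, and our passage from noise stability to degree follows theirs. Haris and Palit [15] recently extended junta approximation to $k$-submodular functions. Monotonicity alone gives learning time $2^{\widetilde O(\sqrt n)}$ at constant error [4].

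We also use Friedgut's junta argument [13] and a Fourier-entropy bound of Kelman et al. [18]. The hard family is a softened relative of Tribes [2]. The step from degree to statistical-query hardness follows Dachman-Soled et al. [7]. The distribution-free bound follows the scheme of [1], which assigns high or low values to many well-separated sets.

## 2 Preliminaries and Notation

We identify $x\in\{0,1\}^n$ with its support and write $\odot$ for the coordinatewise product. Logarithms are natural unless marked otherwise. Put
$$\partial_if(x)=f(x^{i\to1})-f(x^{i\to0}).$$
A monotone function $f$ is **$\gamma$-weakly submodular**, or has **ratio $\gamma$**, if
$$\sum_{i\in y\setminus x}\partial_if(x)\ \ge\ \gamma\,\bigl(f(y)-f(x)\bigr)\qquad\text{for all }x\le y. \tag{1}$$
Let $\mathcal W_\gamma$ be the class of such functions with values in $[0,1]$. A monotone function is **$\gamma$-weakly DR** if $\partial_if(x)\ge\gamma\,\partial_if(y)$ for all $i$ and all $x\le y$. This condition implies (1).

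Norms, inner products and expectations refer to the uniform distribution unless stated otherwise. A $k$-junta is a function of at most $k$ variables. Learners must succeed with probability $2/3$, in one of three models.

- An *$\varepsilon$-learner* outputs $h$ with $\|f-h\|_1\le\varepsilon$.
- An *agnostic learner* sees pairs $(x,y)$ with $x$ uniform and $y\in[0,1]$. It outputs $h$ with $\mathbb E|h(x)-y|\le\inf_{f\in\mathcal W_\gamma}\mathbb E|f(x)-y|+\varepsilon$. In the statistical-query (SQ) model, it sees only expectations of $[-1,1]$-valued functions of $(x,y)$, up to a given tolerance.
- A *PMAC learner* with factor $\kappa$ outputs $h$ with $\Pr[h(x)\le f(x)\le\kappa h(x)]\ge1-\varepsilon$, where $x$ follows the example distribution [1].

The next three lemmas are proved in Appendix A.

**Lemma 2.1 (Distorted mixture).** *Let $f$ have ratio $\gamma$, and let $\xi$ have independent Bernoulli$(p)$ coordinates. For every $x$,*
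$$\mathbb E f(x\odot\xi)\ \ge\ \bigl(1-(1-p)^\gamma\bigr)f(x)+(1-p)^\gamma f(0).$$

**Lemma 2.2 (Closure).**
1. *If $f$ has ratio $\gamma$, so does $\min\{f,t\}$ for every real $t$.*
2. *If $D\ge0$ and $-D$ has ratio $\gamma$, then $-D^a$ has ratio $a\gamma$ for every $a\in(0,1]$.*

**Lemma 2.3 (Soft minimum).** *For any $B_1,\dots,B_m\subseteq[n]$ and $\lambda>0$, the function $-\log\sum_je^{-|x\cap B_j|/\lambda}$ has ratio $\lambda/(\lambda+1)$.*

Write $\mathrm{Inf}_i(c)=\mathbb E|\partial_ic|$ and $I[c]=\sum_i\mathrm{Inf}_i(c)$. For $\{0,1\}$-valued $c$, the Fourier coefficients satisfy $I[c]=4\sum_S|S|\,\hat c(S)^2$. We use the following published facts, in which $c$ is $\{0,1\}$-valued.

- **(F1)** Hypercontractivity [20, Chapter 9] gives $\sum_{S\ni i,\,|S|\le k}\hat c(S)^2\le\frac14\,3^k\,\mathrm{Inf}_i(c)^{3/2}$.
- **(F2)** Every polynomial $P$ of degree at most $k$ has $\|P\|_2\le e^k\|P\|_1$ [20, Chapter 9].
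- **(F3)** The low-degree entropy bound of [18] gives an absolute constant $K$ such that, for every $k$,
$$\sum_{|S|\le k}\hat c(S)^2\log\frac1{\hat c(S)^2}\ \le\ K\,(1+I[c])\log(k+2).$$
- **(F4)** With queries to $c$, one can list all $S$ with $|\hat c(S)|\ge\tau$, and none with $|\hat c(S)|<\tau/2$. The time is $\mathrm{poly}(n,1/\tau,\log(1/\rho))$ for failure probability $\rho$ [19].
- **(F5)** Suppose every member of a $[0,1]$-valued class is within $\ell_1$ distance $\varepsilon/2$ of a polynomial of degree at most $k$. Then $\ell_1$ regression learns the class agnostically in time $\mathrm{poly}(n^k,1/\varepsilon)$ [10, 17].

## 3 Supporting Results

This section turns Lemma 2.1 into structural statements. The first trades a small pointwise error for a dimension-free bound on total influence.

**Theorem 3.1 (Smoothing).** *Let $f\ge0$ have ratio $\gamma$, and let $\delta\in(0,1]$. There is a monotone $g$ such that, for every $x$,*
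$$(1-\delta^\gamma)f(x)\le g(x)\le f(x),\qquad \sum_{i\in x}\partial_ig(x)\le\delta^{\gamma-1}f(x).$$
*The largest marginal of $g$ is at most the largest marginal of $f$.*

*Proof.* Let $\varphi_x(p)=\mathbb Ef(x\odot\xi)$ as in Lemma 2.1, and set
$$g(x)=\frac1\delta\int_{1-\delta}^1\varphi_x(p)\,dp.$$
Monotonicity and Lemma 2.1 give the first pair of bounds. For $i\in x$,
$$\varphi_x(p)-\varphi_{x\setminus i}(p)=p\,\mathbb E\,\partial_if(x\odot\xi).$$
This shows that $g$ is monotone and bounds its marginals. Summing the right side over $i\in x$ gives $p\,\varphi_x'(p)$, which is at most $\varphi_x'(p)$. Hence
$$\sum_{i\in x}\partial_ig(x)\le\frac{\varphi_x(1)-\varphi_x(1-\delta)}{\delta}\le\delta^{\gamma-1}f(x).\qquad\square$$

**Corollary 3.2 (Concentration).** *Let $f\ge0$ have ratio $\gamma$ and marginals at most 1. Under any product distribution with $\mu=\mathbb Ef\ge1$,*
$$\mathbb E|f-\mu|\le3\mu^{1/(1+\gamma)}.$$
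*The exponent is optimal for every $\gamma\in(0,1]$.*

*Proof.* The Efron–Stein inequality gives $\operatorname{Var}g\le\mathbb E\sum_{i\in x}(\partial_ig)^2\le\delta^{\gamma-1}\mu$. Therefore
$$\mathbb E|f-\mu|\le2\delta^\gamma\mu+(\delta^{\gamma-1}\mu)^{1/2}.$$
Take $\delta=\mu^{-1/(1+\gamma)}$. A matching example is given in Appendix B. $\square$

For the upper bounds on learning, fix $\varepsilon\in(0,1)$ and set
$$\eta=\varepsilon/50,\qquad d=\eta^{-1/\gamma},\qquad R=\lceil1/\eta\rceil,\qquad M=(d+2)^{3Kd}. \tag{2}$$
The level sets $b_j=\mathbf 1[f\ge j/R]$, for $j\in[R]$, satisfy $|f-\frac1R\sum_jb_j|\le\eta$ everywhere. The next two results are proved in Appendix B.

**Theorem 3.3 (Sparse level sets).** *For every $f\in\mathcal W_\gamma$ there are a set $J$ of at most $4d^39^d$ variables and families $\mathcal S_1,\dots,\mathcal S_R$ with*
$$\frac1R\sum_{j=1}^R\ \sum_{S\notin\mathcal S_j}\hat b_j(S)^2\le10\eta.$$
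*Each family consists of at most $M$ subsets of $J$, each of size at most $d$.*

The weakly DR condition gives much smaller juntas. The proof adapts the comparison with a sparser product distribution used in [11].

**Proposition 3.4.** *Every $\gamma$-weakly DR function with values in $[0,1]$ is within $\ell_2$ distance $\varepsilon$ of a $\lceil4\gamma^{-4}\varepsilon^{-2}\rceil$-junta.*

## 4 Main Algorithm and Results

Section 4.1 gives the learner, and Section 4.2 gives the functions that show it is nearly optimal. Section 4.3 states the main theorems.

### 4.1 Main Algorithm

The learner approximates each level set separately and rounds before averaging. Rounding converts squared error into $\ell_1$ error without a square-root loss. The smoothed function $g$ is used only in the analysis.

> **Algorithm 1: Level-Set Learner$(\gamma,\varepsilon)$**
> 1. Set the parameters as in (2), and let $\tau=\sqrt{\eta/M}$.
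> 2. For each $j\in[R]$, find a list of at most $4/\tau^2$ sets containing every $S$ with $|S|\le d$ and $|\hat b_j(S)|\ge\tau$.
> 3. Estimate each listed coefficient within $\eta/(2\sqrt M)$. Let $P_j$ be the polynomial with these coefficients.
> 4. Return $h=\frac1R\sum_j\mathbf 1[P_j\ge1/2]$.

**Theorem 4.1.** *Algorithm 1 is an $\varepsilon$-learner for $\mathcal W_\gamma$. With value queries it runs in time $2^{O(d\log d)}\mathrm{poly}(n)$. With uniform examples it uses $2^{O(d\log d)}\log n$ examples and time $2^{O(d^2\log d)}\mathrm{poly}(n)$.*

*Proof.* The listed coefficients contribute at most $\eta$ to $\|b_j-P_j\|_2^2$. The unlisted members of $\mathcal S_j$ contribute at most $M\tau^2=\eta$. By Theorem 3.3, the average of $\|b_j-P_j\|_2^2$ over $j$ is at most $12\eta$. A rounding mistake requires $|b_j-P_j|\ge1/2$, so
$$\|f-h\|_1\le\eta+4\cdot12\eta<\varepsilon.$$

With queries, step 2 is (F4), and step 3 is done by sampling.

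With examples, Hoeffding's inequality shows that $2^{O(d\log d)}\log n$ examples estimate all coefficients of degree at most $d$ of all the $b_j$ within $\min\{\tau/4,\eta/(2\sqrt M)\}$. We retain a set when its estimate has magnitude at least $3\tau/4$. By Parseval's identity, at most $4/\tau^2$ sets are retained for each $j$.

Since $b_j$ is monotone, $|\hat b_j(S)|\le\mathrm{Inf}_i(b_j)/2=|\hat b_j(\{i\})|$ for every $i\in S$. It therefore suffices to examine the singletons first, and then the sets of size at most $d$ formed from retained singletons. There are $2^{O(d^2\log d)}$ such sets. $\square$

In both implementations, failure probability $\rho$ costs only a further factor polynomial in $\log(1/\rho)$.

### 4.2 The Hard Family

Fix $\gamma\in(0,1)$. Let $r$ be an integer larger than a suitable absolute constant, with $\log r\ge\gamma/(1-\gamma)$. Set
$$\lambda=\lceil\log r\rceil,\qquad a=\gamma(1+1/\lambda)\le1,\qquad w=32\lambda^2r,\qquad\theta=w/2-2\lambda r,$$
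$$p=\Pr[\mathrm{Bin}(w,1/2)\le\theta],\qquad m=\lfloor1/(32p)\rfloor.$$
Take disjoint blocks $B_1,\dots,B_{2m}$ of $w$ variables each. For $\sigma\subseteq[2m]$ with $|\sigma|=m$, define
$$V_\sigma(x)=e\sum_{j\in\sigma}e^{(\theta-|x\cap B_j|)/\lambda},\qquad D_\sigma=\max\{0,\log V_\sigma\},\qquad f_\sigma=1-(D_\sigma/L)^a.$$
Here $L=D_\sigma(0)$, which does not depend on $\sigma$.

By Lemmas 2.3 and 2.2(1), $-D_\sigma$ has ratio $\lambda/(\lambda+1)$. By Lemma 2.2(2), $f_\sigma$ has ratio $a\lambda/(\lambda+1)=\gamma$. Thus $f_\sigma\in\mathcal W_\gamma$, and $f_\sigma(0)=0$. Adding dummy variables preserves both properties. Appendix C proves the following bounds.

**Theorem 4.2.** *Let $n\ge e^{6r}$ and $\varepsilon\le(120\lambda r)^{-\gamma}/1100$.*
1. *Every junta within $\ell_1$ distance $\varepsilon$ of $f_\sigma$ has at least $e^{r/5}$ variables.*
2. *Every polynomial within $\ell_1$ distance $\varepsilon$ of $f_\sigma$ has degree greater than $r/50$.*
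3. *Every $\varepsilon$-learner for $\mathcal W_\gamma$ needs at least $e^{r/5}$ examples or exact value queries.*
4. *Every agnostic SQ learner for $\mathcal W_\gamma$ with tolerance at least $n^{-r/400}$ needs at least $n^{r/400}$ queries.*

### 4.3 The Main Result

**Theorem 4.3.** *Fix $\gamma\in(0,1)$. For all sufficiently small $\varepsilon$, and all $n$ sufficiently large in terms of $\varepsilon$, the following hold for $\mathcal W_\gamma$ under the uniform distribution.*
1. *The worst-case junta size for $\ell_1$ error $\varepsilon$ is $2^{\widetilde\Theta(\varepsilon^{-1/\gamma})}$.*
2. *The worst-case polynomial degree for $\ell_1$ error $\varepsilon$ is $\widetilde\Theta(\varepsilon^{-1/\gamma})$. The upper bound holds under every product distribution.*
3. *For $\varepsilon$-learning, $2^{\widetilde O(\varepsilon^{-1/\gamma})}\log n$ examples suffice, and $2^{\widetilde\Omega(\varepsilon^{-1/\gamma})}$ are necessary even with value queries.*
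4. *Agnostic learning is possible in time $n^{\widetilde O(\varepsilon^{-1/\gamma})}$. An SQ learner needs $n^{\widetilde\Omega(\varepsilon^{-1/\gamma})}$ queries or tolerance $n^{-\widetilde\Omega(\varepsilon^{-1/\gamma})}$.*

*Each upper or lower bound hides a constant depending on $\gamma$ and at most one factor of $\log(1/\varepsilon)$.*

*Proof.* For the lower bounds, take the largest $r$ with $120r\lceil\log r\rceil\le(1100\varepsilon)^{-1/\gamma}$. Then $r=\Theta_\gamma(\varepsilon^{-1/\gamma}/\log(1/\varepsilon))$, and Theorem 4.2 applies.

For the upper bound in (1), let $P_j$ be the Fourier projection of $b_j$ onto $\mathcal S_j$. The function $\frac1R\sum_j\mathbf 1[P_j\ge1/2]$ depends only on $J$. By Theorem 3.3, its $\ell_1$ distance from $f$ is at most $\eta+40\eta$.

For (2), draw $x$ from the product distribution. Obtain $y$ by resampling each coordinate independently with probability $1/d$, and obtain $z$ by setting those same coordinates to zero. Then $z$ is a random thinning of $x$, and also of $y$, with retention probability $1-1/d$. Lemma 2.1 gives
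$$\mathbb E|f(x)-f(y)|\le\mathbb E[f(x)-f(z)]+\mathbb E[f(y)-f(z)]\le2d^{-\gamma}=2\eta.$$
So $Tf(x)=\mathbb E[f(y)\mid x]$ is within $2\eta$ of $f$ in $\ell_1$. In the orthonormal product basis, $T$ multiplies the degree-$k$ part by $(1-1/d)^k$. Discarding degrees above $d\log(1/\eta)$ therefore changes $Tf$ by at most $\eta$ in $\ell_2$. The total error is at most $3\eta<\varepsilon/2$.

The upper bound in (3) is Theorem 4.1. The upper bound in (4) follows from the polynomial just constructed and (F5). $\square$

The corresponding result for multiplicative error is proved in Appendix D.

**Theorem 4.4.** *Consider nonnegative functions of ratio $\gamma\in(0,1)$ with $f(0)=0$.*
1. *Under the uniform distribution, they are PMAC-learnable from examples in time $\mathrm{poly}(n)$, for all fixed $\gamma$, $\varepsilon>0$ and $\kappa>1$.*
2. *Let $n$ be large and $1\le s\le e^{n/128}/n$. A learner that uses $s$ examples or value queries, and works under every distribution with $\varepsilon=1/10$, must have*
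$$\kappa\ \ge\ \frac{1-\gamma}{16\gamma}\cdot\frac{n}{\log(ns)}.$$
3. *With $n$ value queries, the factor $n/\gamma$ is attainable at every point.*

## 5 Conclusion

A positive submodularity ratio suffices for learning under the uniform distribution, and the cost is governed by the scale $\varepsilon^{-1/\gamma}$. Without a distributional assumption, no fixed ratio below one permits a substantial improvement on the trivial factor. Two gaps remain. Our exponents match only up to logarithmic factors. In addition, our learner from random examples has nearly optimal sample size, but its running time has exponent $\widetilde O(\varepsilon^{-2/\gamma})$, which we do not show to be necessary.

## References

[1] M.-F. Balcan and N. Harvey. Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.*, 2018.

[2] M. Ben-Or and N. Linial. Collective coin flipping, robust voting schemes and minima of Banzhaf values. *FOCS*, 1985.

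[3] A. Bian, J. Buhmann, A. Krause and S. Tschiatschek. Guarantees for greedy maximization of non-submodular functions with applications. *ICML*, 2017.

[4] N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM*, 1996.

[5] L. Chen, M. Feldman and A. Karbasi. Weakly submodular maximization beyond cardinality constraints: does randomization help greedy? *ICML*, 2018.

[6] M. Cheraghchi, A. Klivans, P. Kothari and H. Lee. Submodular functions are noise stable. *SODA*, 2012.

[7] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. *SODA*, 2015.

[8] A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.

[9] E. Elenberg, R. Khanna, A. Dimakis and S. Negahban. Restricted strong convexity implies weak submodularity. *Ann. Statist.*, 2018.

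[10] V. Feldman, P. Kothari and J. Vondrák. Tight bounds on $\ell_1$ approximation and learning of self-bounding functions. *ALT*, 2017.

[11] V. Feldman and J. Vondrák. Optimal bounds on approximation of submodular and XOS functions by juntas. *SIAM J. Comput.*, 2016.

[12] V. Feldman and J. Vondrák. Tight bounds on low-degree spectral concentration of submodular and XOS functions. *FOCS*, 2015.

[13] E. Friedgut. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica*, 1998.

[14] S. Fu, Y. Qiao, D. Tao, Z. Wan and Q. Zhang. Poisson exchange beyond submodularity: effective approximation algorithms for offline and online subset selection over matroids. arXiv:2609.24569, 2026.

[15] T. Haris and D. Palit. Testing $k$-submodularity. arXiv:2606.30433, 2026.

[16] H. Jadav, R. Singh and V. Aggarwal. Stronger approximation guarantees for non-monotone $\gamma$-weakly DR-submodular maximization. arXiv:2601.00611, 2026.

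[17] A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. *SIAM J. Comput.*, 2008.

[18] E. Kelman, G. Kindler, N. Lifshitz, D. Minzer and M. Safra. Towards a proof of the Fourier-entropy conjecture? *Geom. Funct. Anal.*, 2020.

[19] E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM J. Comput.*, 1993.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] J. Vondrák. A note on concentration of submodular functions. arXiv:1005.2791, 2010.

[22] J. Ward and M. Feldman. On maximizing a weakly submodular function over a matroid constraint via the greedy algorithm. arXiv:2609.05008, 2026.

## A Proofs of Section 2 Lemmas

**Proof of Lemma 2.1.** Put $z=x\odot\xi$ and $\varphi(p)=\mathbb Ef(z)$. Since $\partial_if(z)$ does not depend on $z_i$, for $p<1$ we have
$$\varphi'(p)=\sum_{i\in x}\mathbb E\,\partial_if(z)=\frac1{1-p}\,\mathbb E\sum_{i\in x\setminus z}\partial_if(z)\ \ge\ \frac{\gamma\,(f(x)-\varphi(p))}{1-p}.$$
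Thus $(1-p)^{-\gamma}(f(x)-\varphi(p))$ is nonincreasing. Its value at $p=0$ is $f(x)-f(0)$, which proves the claim. The case $p=1$ is immediate. $\square$

**Proof of Lemma 2.2.** Fix $x\le y$.

For (1), suppose some $i\in y\setminus x$ has $f(x\cup i)\ge t$. Its truncated marginal then equals the entire truncated gain from $x$ to $y$. If there is no such $i$, truncation changes none of the relevant marginals and does not increase the gain.

For (2), if $D(x)=0$ then both sides of (1) vanish. Otherwise, concavity of $u\mapsto u^a$ gives
$$D(x)^a-D(x\cup i)^a\ge aD(x)^{a-1}\bigl(D(x)-D(x\cup i)\bigr).$$
The sum over $i\in y\setminus x$ is therefore at least $a\gamma D(x)^{a-1}(D(x)-D(y))$. Since $0\le D(y)\le D(x)$, we have $D(x)^{a-1}D(y)\le D(y)^a$. So the sum is at least $a\gamma(D(x)^a-D(y)^a)$. $\square$

**Proof of Lemma 2.3.** Call the function $f$. It is clearly monotone. Fix $x\le y$, and let $\pi_j$ be probabilities proportional to $e^{-|x\cap B_j|/\lambda}$. Put $\Delta_j=|(y\setminus x)\cap B_j|$. For $i\notin x$,
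$$\partial_if(x)=-\log\Bigl(1-(1-e^{-1/\lambda})\sum_{j:\,i\in B_j}\pi_j\Bigr)\ \ge\ \frac1{\lambda+1}\sum_{j:\,i\in B_j}\pi_j.$$
Here we used $-\log(1-u)\ge u$ and $1-e^{-1/\lambda}\ge1/(\lambda+1)$. The marginals over $y\setminus x$ thus sum to at least $\sum_j\pi_j\Delta_j/(\lambda+1)$. By Jensen's inequality,
$$f(y)-f(x)=-\log\sum_j\pi_je^{-\Delta_j/\lambda}\le\frac1\lambda\sum_j\pi_j\Delta_j.\qquad\square$$

## B Proofs of Section 3 Results

**Optimality in Corollary 3.2.** Let $n$ be large and even, and put $D(x)=\sqrt n+\max\{0,n/2-|x|\}$. The function $-D$ is monotone and submodular. By Lemma 2.2,
$$f(x)=n^{(1-\gamma)/2}\bigl(D(0)^\gamma-D(x)^\gamma\bigr)$$
has ratio $\gamma$. Its marginals are at most 1 because $D\ge\sqrt n$. Its mean and maximum are both $\Theta(n^{(1+\gamma)/2})$.

The events $D=\sqrt n$ and $D\ge2\sqrt n$ each have probability $\Omega(1)$. The values of $f$ on them differ by at least $(2^\gamma-1)\sqrt n$. Hence
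$$\mathbb E|f-\mu|=\Omega_\gamma(\sqrt n)=\Omega_\gamma(\mu^{1/(1+\gamma)}).$$

Each marginal is also $\Omega_\gamma(1)$ with constant probability. So $f/\max f$ has total influence $\Theta_\gamma(n^{(1-\gamma)/2})$, as stated in the introduction. $\square$

**Proof of Theorem 3.3.** Take $g$ from Theorem 3.1 with $\delta=1/d$. Then $0\le f-g\le\eta$, and
$$\int_0^1I\bigl[\mathbf 1[g\ge t]\bigr]\,dt=I[g]=2\,\mathbb E\sum_{i\in x}\partial_ig(x)\le2\eta d.$$
We can therefore choose $t_j\in((j-1)/R,\,j/R]$ so that the functions $c_j=\mathbf 1[g\ge t_j]$ satisfy
$$\frac1R\sum_jI[c_j]\le2\eta d. \tag{3}$$
If $b_j(x)\ne c_j(x)$, then either $g(x)<j/R\le f(x)$ or $(j-1)/R\le f(x)<j/R$. For each $x$, this happens for at most $R\eta+2$ indices. Thus
$$\frac1R\sum_j\|b_j-c_j\|_2^2\le3\eta. \tag{4}$$

Let $\nu=9^{-d}d^{-2}$, and let $J$ consist of the variables with $\mathrm{Inf}_i(c_j)\ge\nu$ for some $j$. By (3), $|J|\le2R\eta d/\nu\le4d^39^d$. Define
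$$\mathcal S_j=\{S\subseteq J:\ |S|\le d,\ \hat c_j(S)^2\ge1/M\}.$$
Parseval's identity gives $|\mathcal S_j|\le M$. We bound the Fourier weight of $c_j$ outside $\mathcal S_j$, averaged over $j$, in three parts.

- Sets with $|S|>d$ contribute at most $2\eta d/(4d)=\eta/2$, by (3).
- Sets with $|S|\le d$ and $S\not\subseteq J$ contribute at most $\frac14\,3^d\sqrt\nu\cdot2\eta d=\eta/2$, by (F1) and (3).
- Sets with $|S|\le d$ and $\hat c_j(S)^2<1/M$ contribute at most $K(1+2\eta d)\log(d+2)/\log M$, by (F3) and (3). This is at most $\eta$, since $\eta d\ge1$.

The total is at most $2\eta$. By (4) and $(u+v)^2\le2u^2+2v^2$, the corresponding average for the $b_j$ is at most $4\eta+6\eta$. $\square$

**Proof of Proposition 3.4.** Let $q=1-2^{-1/2}>1/4$. A uniform point can be written as $x'\vee x''$, where $x'$ and $x''$ are independent with Bernoulli$(q)$ coordinates. Put $u_i=\mathbb E\,\partial_if(x')$. Applying the weakly DR inequality to each of $x'$ and $x''$ gives
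$$\mathbb E(\partial_if)^2\le\gamma^{-2}\,\mathbb E[\partial_if(x')\,\partial_if(x'')]=\gamma^{-2}u_i^2.$$
Let $F(p)$ be the mean of $f$ at bias $p$. For $p\le q$ we have $F'(p)\ge\gamma F'(q)$. Integrating over $[0,q]$ gives $\sum_iu_i=F'(q)\le4/\gamma$.

Let $J$ index the $k$ largest $u_i$. Then $\sum_{i\notin J}u_i^2\le16/(\gamma^2k)$, and the Efron–Stein inequality gives
$$\|f-\mathbb E[f\mid x_J]\|_2^2\le\frac14\sum_{i\notin J}\mathbb E(\partial_if)^2\le\frac4{\gamma^4k}.\qquad\square$$

## C Analysis of the Hard Family and Proof of Theorem 4.2

**Lemma C.1.** *Let $X\sim\mathrm{Bin}(w,1/2)$. Then*
$$\mathbb E\bigl[e^{(\theta-X)/\lambda}\mathbf 1[X>\theta]\bigr]\le4p,\qquad e^{-2r}/10\le p\le e^{-r/4}.$$

*Proof.* Write $b(k)=\Pr[X=k]$. For $\theta-\lambda\le k\le w$,
$$\frac{b(k+1)}{b(k)}=\frac{w-k}{k+1}\le\frac{16\lambda+3}{16\lambda-3}\le e^{1/(2\lambda)}.$$
Summing over the $\lambda$ values ending at $\theta$ gives $p\ge\lambda e^{-1/2}b(\theta)$. The expectation in the lemma is at most
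$$b(\theta)\sum_{j\ge1}e^{-j/(2\lambda)}\le2\lambda\,b(\theta)\le4p.$$
Consequently,
$$5p\ge\mathbb E\min\{1,e^{(\theta-X)/\lambda}\}\ge e^{-2r}\Pr[X\le w/2]\ge e^{-2r}/2.$$
The upper bound on $p$ is Hoeffding's inequality. $\square$

For large $r$, the lemma gives
$$\frac1{64}\le mp\le\frac1{32},\qquad m\ge\frac{e^{r/4}}{64},\qquad2mw\le e^{3r},\qquad1\le L=1+\log m+\frac\theta\lambda\le16\lambda r.$$
Put $A=L^{-a}$. Since $a\le1$ and $(16\lambda r)^{1/\lambda}\le e^2$,
$$A\ge\frac1{16\lambda r},\qquad A\ge(120\lambda r)^{-\gamma}\ge1100\,\varepsilon. \tag{5}$$

For a set $\sigma$ of blocks, let $E_\sigma$ be the event that $|x\cap B_j|\le\theta$ for some $j\in\sigma$. Put $\psi_\sigma=\Pr[E_\sigma]-\mathbf 1_{E_\sigma}$. This function has mean zero and magnitude at most 1.

**Lemma C.2.** *Let $|\sigma|=m$. Then $f_\sigma\le1-A$ on $E_\sigma$. Moreover, $\Pr[f_\sigma=1]\ge31/64$ and $\langle\psi_\sigma,f_\sigma\rangle\ge A/140$.*

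*Proof.* We drop the subscript. On $E$ we have $V\ge e$, so $D\ge1$ and $f\le1-A$. The bounds on $mp$ give $1/65\le\Pr[E]\le1/32$. By independence of the blocks and Lemma C.1,
$$\mathbb E[V\mid E^c]\le\frac{4e\,mp}{1-p}\le\frac12.$$
Markov's inequality gives $\Pr[V\le1]\ge\frac{31}{32}\cdot\frac12$, which proves the second claim.

For the third claim, note that $D^a\le V$ everywhere. Therefore
$$\langle\psi,f\rangle=A\Pr[E]\Pr[E^c]\bigl(\mathbb E[D^a\mid E]-\mathbb E[D^a\mid E^c]\bigr)\ge A\cdot\frac1{65}\cdot\frac{31}{32}\cdot\frac12\ge\frac A{140}.\qquad\square$$

**Proof of Theorem 4.2.**

*(1) Juntas.* Let $h$ be a $k$-junta with $\|f_\sigma-h\|_1\le\varepsilon$. We may clip it to $[0,1]$. By Lemma C.2 and (5), $\langle\psi_\sigma,h\rangle\ge A/280$.

Let $\sigma'\subseteq\sigma$ consist of the blocks that contain no variable of $h$. Then $\langle\psi_{\sigma'},h\rangle=0$ by independence, and $\|\psi_\sigma-\psi_{\sigma'}\|_1\le2kp$. Hence $k\ge A/(560p)\ge e^{r/5}$ for large $r$.

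*(2) Degree.* Let $k=\lfloor r/50\rfloor$. We prove the stronger statement
$$\|f_\sigma-P\|_1>A/280\qquad\text{whenever }\deg P\le k. \tag{6}$$
Each of the $mw$ relevant variables has influence at most $2p$ on $\mathbf 1_{E_\sigma}$. Since $\psi_\sigma$ has mean zero, (F1) gives
$$\sum_{|S|\le k}\hat\psi_\sigma(S)^2\le3^kmw\,(2p)^{3/2}\le3^kw\,e^{-r/8}.$$
Suppose $P$ violates (6). Then $\langle\psi_\sigma,P\rangle\ge A/280$ and $\|P\|_1\le2$. On the other hand, (F2) and Cauchy–Schwarz give
$$\langle\psi_\sigma,P\rangle\le2e^k\,3^{k/2}\sqrt w\,e^{-r/16}\le2\sqrt w\,e^{-r/32}.$$
For large $r$, this contradicts (5).

*(3) Queries.* Pair up the $2m$ blocks, and consider the sets $\sigma$ that take one block from each pair. A Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of these sets. Greedy selection therefore gives a family $\mathcal C$ with $|\mathcal C|\ge e^{m/8}$ and $|\sigma\setminus\sigma'|\ge m/4$ for distinct members.

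For distinct $\sigma,\sigma'\in\mathcal C$, the event $E_{\sigma\setminus\sigma'}$ has probability at least $1-e^{-1/256}\ge1/257$. It is independent of $f_{\sigma'}$. By Lemma C.2,
$$\|f_\sigma-f_{\sigma'}\|_1\ge A\cdot\frac1{257}\cdot\frac{31}{64}>\frac A{540}>2\varepsilon.$$
So any hypothesis is accurate for at most one member of $\mathcal C$.

The value $f_\sigma(x)$ is determined by the histogram of $|x\cap B_j|$ over $j\in\sigma$. A query thus has at most $(m+1)^{w+1}$ possible answers, even when it is answered exactly. Examples can be simulated by queries. Fixing the best random seed of a learner that makes $Q$ queries, we obtain
$$(m+1)^{(w+1)Q}\ge\tfrac23e^{m/8}.$$
This implies $Q\ge e^{r/5}$ for large $r$.

*(4) Statistical queries.* View $f_\sigma$ as a function of its $N=mw$ relevant variables. By (6) and linear programming duality, there is $\chi:\{0,1\}^N\to[-1,1]$ that is orthogonal to all polynomials of degree at most $k$ and has $\langle\chi,f_\sigma\rangle\ge A/280$.

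Choose a prime $q\in[n/(2N),n/N]$. Since $n\ge4N^2$, we have $q\ge\sqrt n\ge2N$. Index $Nq$ of the variables by $[N]\times\mathbb F_q$. For each polynomial $u$ over $\mathbb F_q$ of degree at most $k$, let $\chi_u$ be $\chi$ applied to the variables $(i,u(i))$, $i\in[N]$. Two distinct copies share at most $k$ variables, so they are orthogonal. There are $q^{k+1}\ge n^{r/100}$ copies.

Let $\mathcal D_u$ have uniform $x$ and labels $y\in\{0,1\}$ with $\mathbb E[2y-1\mid x]=\chi_u(x)$. Clipping a hypothesis to $[0,1]$ cannot increase its loss, and a clipped $h$ has loss $\frac12-\langle\chi_u,h\rangle$. The corresponding copy of $f_\sigma$ lies in $\mathcal W_\gamma$. A successful learner must therefore achieve
$$\langle\chi_u,h\rangle\ge A/280-\varepsilon\ge A/560.$$
By Bessel's inequality, one hypothesis does so for at most $(560/A)^2$ choices of $u$.

Now answer each query $\phi$ as if $y$ were an independent fair bit, whenever that answer is within the tolerance $\tau$. Under $\mathcal D_u$, this answer is off by $\langle\chi_u,(\phi(\cdot,1)-\phi(\cdot,0))/2\rangle$. By Bessel's inequality, it is invalid for at most $\tau^{-2}$ choices of $u$. Fixing the best seed of a learner that makes $Q$ queries gives
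$$Q\tau^{-2}+(560/A)^2\ge\tfrac23n^{r/100}.$$
With $\tau\ge n^{-r/400}$ and (5), this implies $Q\ge n^{r/400}$ for large $r$. $\square$

## D Multiplicative Learning and Proof of Theorem 4.4

**(1) The uniform distribution.** We first show that the values of $f$ lie mostly on a bounded number of scales.

Apply Theorem 3.1 with $\delta=2^{-1/\gamma}$, so that $f/2\le g\le f$. For $U$ uniform in $[0,1]$, give $x$ the label $c(x)=\lfloor U+\log_2g(x)\rfloor$, or $-\infty$ if $g(x)=0$. If $g(x)>0$ and $i\in x$, then
$$\Pr_U[c(x)\ne c(x\setminus i)]\le\min\Bigl\{1,\log_2\frac{g(x)}{g(x\setminus i)}\Bigr\}\le\frac{2\,\partial_ig(x)}{g(x)}.$$
The right side sums over $i\in x$ to at most $2\cdot2^{1/\gamma}$. So some fixed $U$ satisfies
$$\sum_i\Pr_x[c(x^{i\to0})\ne c(x^{i\to1})]\le C:=4\cdot2^{1/\gamma}.$$
The left side also bounds the entropy of the label in bits. Indeed,
$$H(c)=n-H(x\mid c)\le\sum_i\bigl(1-H(x_i\mid x_{-i},c)\bigr)\le C.$$
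Call a label *heavy* if its probability is at least $2^{-4C/\varepsilon}$. By Markov's inequality, the heavy labels carry mass at least $1-\varepsilon/4$.

The learner draws a sample large enough to contain every heavy label with probability $9/10$. Its size does not depend on $n$. Let
$$\mathcal T=\{8f(x'):\ x'\text{ is sampled and }f(x')>0\}.$$
Values of $f$ at points with the same finite label differ by a factor of at most 4. Hence every $x$ with a finite heavy label has some $t^*\in\mathcal T$ with $t^*/32\le f(x)\le t^*/2$.

Choose $\alpha\in(0,1)$ with $(1+\alpha)/(1-\alpha)\le\kappa$. For each $t\in\mathcal T$, the function $\min\{f,t\}/t$ belongs to $\mathcal W_\gamma$ by Lemma 2.2. Use Theorem 4.1 to learn a hypothesis $h_t$ for it, with error $\alpha\varepsilon/(128|\mathcal T|)$ and failure probability $1/(10|\mathcal T|)$. Outside a set of mass $\varepsilon/4$, all the $h_t$ have pointwise error at most $\alpha/32$.

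On input $x$, take the smallest $t\in\mathcal T$ with $h_t(x)\le3/4$ and predict $t\,h_t(x)/(1+\alpha)$. If there is no such $t$, predict zero.

Suppose $x$ has a finite heavy label and all the errors at $x$ are at most $\alpha/32$. Then $t$ exists and $t\le t^*$. Also $f(x)<t$, because $3/4+\alpha/32<1$. Therefore
$$|t\,h_t(x)-f(x)|\le\alpha t^*/32\le\alpha f(x),$$
and the prediction has the required factor.

It remains to handle zeros. By (1) and monotonicity, $f(x)>0$ exactly when $x$ contains an element of positive singleton value. This is a monotone disjunction. Learn it by elimination, with error $\varepsilon/4$ and failure probability $1/10$, and predict zero wherever the learned disjunction is false. With probability at least $7/10$, the total mass of bad points is at most $3\varepsilon/4$.

**(2) Arbitrary distributions.** Put $m=(ns)^2\le e^{n/64}$ and $\lambda=\gamma/(1-\gamma)$. For independent uniform sets $B,B'\subseteq[n]$, Hoeffding's inequality gives $\Pr[|B\setminus B'|<n/8]\le e^{-n/32}$. By a union bound, there are sets $B_1,\dots,B_m$ with $|B_j\setminus B_l|\ge n/8$ for all $j\ne l$.

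For nonempty $\sigma\subseteq[m]$, define
$$F_\sigma(x)=-\log\Bigl(\frac1{|\sigma|}\sum_{j\in\sigma}e^{-|x\cap B_j|/\lambda}\Bigr).$$
This function vanishes at $0$ and has ratio $\gamma$ by Lemma 2.3. Let the example distribution be uniform on the points $x^l=[n]\setminus B_l$. At these points,
$$F_\sigma(x^l)\le\log m\quad\text{if }l\in\sigma,\qquad F_\sigma(x^l)\ge\frac n{8\lambda}\quad\text{if }l\notin\sigma.$$

Suppose $\kappa<n/(8\lambda\log m)$. For a successful hypothesis $h$, the set $\{l:h(x^l)\le\log m\}$ is then within Hamming distance $m/10$ of $\sigma$. By Hoeffding's inequality, one hypothesis succeeds for at most $2^me^{-0.32m}$ choices of $\sigma$.

Fix the learner's random seed and the example points, neither of which depends on $\sigma$. As in Appendix C, each observed value is determined by a histogram, so it has at most $(m+1)^{n+1}$ possibilities. For a uniformly random nonempty $\sigma$, the success probability is at most
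$$2\,(m+1)^{(n+1)s}\,e^{-0.32m}.$$
Since $(n+1)s\le2\sqrt m$, this is below $2/3$ for large $n$. Hence $\kappa\ge n/(8\lambda\log m)$, which is the stated bound.

**(3) The trivial factor.** Query the singletons and set $h(x)=\frac1n\sum_{i\in x}f(\{i\})$. Monotonicity gives $h\le f$. Inequality (1), applied at the empty set, gives $f\le(n/\gamma)h$. $\square$
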